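# Pixel-Level Colocalization Inference for Connected Regions of Arbitrary Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** A colocalization map is meant to show at which pixels two fluorescent channels are associated. Each pixel is observed only once, so such maps pool neighbors, and a pooled association need not hold at any of the pixels that were pooled. We determine when statements about individual pixels can nevertheless be guaranteed. The image has $n$ independent pixels and is divided into any number of edge-connected regions, each with its own unknown distribution. The only further assumption is that every region has diameter at least $2r$ or touches the frame. For a target level $\tau$ of a thresholded Kendall index, we give a polynomial-time procedure with $r\le e^{C/\tau^4}\log n$. With probability at least $1-1/n$, it reports no non-colocalized pixel, and it reports every pixel of index at least $\tau$ that lies more than $r$ inside its region. For small $\tau$, and at scales up to $n^{1/4}$, neither the diameter nor the depth can be lowered to $e^{c/\tau^4}\log n$. In three dimensions, connectivity does not suffice when $\tau$ is small. The positive result rests on an inequality for the square lattice, which shows that long connected regions cannot cancel one another in second-order statistics.

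## I. Introduction

The question behind most colocalization experiments is where two labeled molecules interact. An index averaged over a region of interest (ROI) does not answer it. Wang et al. [1] therefore proposed to test one hypothesis at every pixel $k$, concerning the joint distribution $F_k$ of the two intensities at that pixel. Their spatially adaptive colocalization analysis (SACA) computes a weighted Kendall's tau around each pixel and corrects the resulting scores for multiple comparisons.

A multiplicity correction does not turn a statement about a neighborhood into a statement about its center. In the simulations of [1, Table I] with strong colocalization, about 10% of the reported pixels are false, although a Bonferroni correction at level 5% is applied. Two examples show how serious the difficulty can be.

In the first example, a dim region and a bright region are interleaved in equal proportions, like two combs. The intensity pair is uniform on $(0,1)^2$ in one and uniform on $(1,2)^2$ in the other. The channels are independent at every pixel, but the pooled Kendall's tau is $1/2$.

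In the second example, a thin filament with independent channels enters a colocalized region. It is wrapped in a sheath where the association is twice as strong as elsewhere. The filament and its sheath cancel in local averages, and the filament may follow any of exponentially many routes.

The usual way to exclude such images is to assume that regions are thick or have smooth boundaries. These assumptions are hard to defend for membranes and actin fibers. The goal of this paper is to find out whether pixel-level inference is possible without them.

In the plane it is. Suppose that pixels are independent and that the image is homogeneous on each of a collection of connected regions, none of which has small diameter. The number of regions, their shapes and their distributions are arbitrary and unknown. We construct a rank-based test that *certifies* a pixel. With high probability, the distribution of every certified pixel is within $\Delta$ of the empirical distribution of its window, and every pixel at depth more than $e^{C/\Delta^4}\log n$ is certified. This yields a colocalization map with strong control of the familywise error rate. A matching lower bound shows that, for weak association $\tau$ and in a large enough image, the resolution of the problem is

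$$
\exp\{\Theta(\tau^{-4})\}\,\log n .
$$

### A. Related Work

SACA combines the index of [2] with the propagation-separation approach [3], [4]. The theory in [1] describes the adaptive weights, under the assumption that they are independent of the data. It does not bound the probability of reporting a null pixel. Cluster-level methods such as [5] bound the number of active pixels in a set, rather than identifying them. Minimax boundary estimation assumes regular boundaries [6], including in recent work that allows unknown intensity distributions [7], [8].

The closest results concern detection of a path with elevated mean $\mu$ in a known noise distribution. Arias-Castro, Candès, Helgason and Zeitouni [9] considered a planar path of length $L$ with a known start. They showed that it is detectable if $\mu\sqrt{\log L}\to\infty$ and undetectable if $\mu\log L\sqrt{\log\log L}\to0$. In higher dimensions they showed that small fixed $\mu$ is undetectable, using the unpredictable paths of [10], [11]. Chatterjee and Zeitouni [12], building on an idea of Lacoin [13], allowed an unknown start when $\mu\sqrt{\log L}\ge C$. Related percolation tests are studied in [14].

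Our multiscale step adapts the iterated quadratic forms of [12], and our three-dimensional result is a direct translation of the argument in [9]. In the present problem, however, there is no known background, and deviations have both signs and may cancel. The main new ingredients are an inequality that limits this cancellation (Proposition 1) and a construction that attains the limit (Theorem 3). Cancellation changes the answer: the length $e^{C/\mu^2}$ that suffices in [12] is not enough here.

Section II gives the model and the procedure, and Section III its parameters and cost. Section IV states the results, and Section V concludes. All proofs are in the appendices. Throughout, $c$ and $C$ denote positive universal constants whose values may change.

## II. Certified Colocalization Analysis

### A. Piecewise Homogeneous Images

Let $\mathbb I=\{1,\dots,N\}^2$, with $n=N^2\ge4$. The intensity pairs $(X_k,Y_k)\sim F_k$, $k\in\mathbb I$, are independent. Lattice distances $|\cdot|$ and diameters use the maximum norm, and $B(k,r)=\{x:|x-k|\le r\}$. Paths and connectivity refer to the four nearest neighbors.

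An image belongs to $\mathcal M(d)$ if $\mathbb I$ can be partitioned into connected *regions* such that:

1. $F_k$ is constant on each region;
2. each region has diameter at least $d$ or contains a pixel on the border of $\mathbb I$.

We allow $d=\infty$. The *depth* $\operatorname{dep}(k)$ is the distance from $k$ to the nearest point of $\mathbb Z^2$ outside its region.

For fixed thresholds $t_X,t_Y\ge-\infty$, we measure colocalization by

$$
T(F)=\mathbb E\Big[\operatorname{sign}\{(X-\tilde X)(Y-\tilde Y)\}\,\mathbf 1\{X,\tilde X>t_X;\ Y,\tilde Y>t_Y\}\Big],
$$

where $(X,Y)$ and $(\tilde X,\tilde Y)$ are independent draws from $F$. This is the index $Q(F)$ of [1], [2] multiplied by $\mathbb P(X>t_X,Y>t_Y)^2$. Without thresholds it is Kendall's tau. The hypotheses are

$$
H_{0,k}:T(F_k)\le0\qquad\text{versus}\qquad H_{1,k}:T(F_k)>0,\qquad k\in\mathbb I .
$$

A *quadrant* is a set $O=(-\infty,a]\times(-\infty,b]$, and $\|F-G\|=\sup_O|F(O)-G(O)|$. We write $\hat F_k$ for the empirical distribution of the pixels in $B(k,r)$.

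### B. Measuring Heterogeneity Locally

To compare $F_k(O)$ with a number $p$, consider $V_x=\mathbf 1\{(X_x,Y_x)\in O\}-p$. Its mean $f_x=F_x(O)-p$ is constant on regions. We would like to estimate a local sum of $f_x^2$, which is immune to cancellation. One observation per pixel gives unbiased estimates only of the products $f_xf_y$ with $x\ne y$, so we build a substitute from these.

Let $W_x=x+\{0,\dots,9\}^2$, let $e_1,e_2$ be the coordinate vectors, and define

$$
\begin{aligned}
\mathsf A_x(f)&=f_x\,(f_{x+e_1}+f_{x+e_2}),\\
\mathsf B_x(f)&=\sum_{P\subset W_x}\Big[\sum_{y\in P}f_y^2-\Big(\sum_{y\in P}f_y\Big)^2\Big],\\
\mathsf C_x(f)&=\sum_{e\in\{e_1,e_2\}}\sum_{j=0}^1\Big[\Big(\sum_{l=0}^4(-1)^lf_{x+(2l+j)e}\Big)^2-\sum_{l=0}^4f_{x+(2l+j)e}^2\Big],
\end{aligned}
$$

where $P$ ranges over $2\times2$ squares. With the triangular kernel $\psi(x)=\max\{1-|x-z|/(3s),0\}$ and a large constant $K$, put

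$$
M_s(z;f)=\sum_x\psi(x)^2\,\{K\mathsf A_x(f)+6\mathsf B_x(f)+\mathsf C_x(f)\}.
$$

All squared terms cancel, so $\mathbb E M_s(z;V)=M_s(z;f)$. The first term is a local version of the numerator of Moran's autocorrelation coefficient [15].

### C. Multiscale Certification

A filament raises the mean of $M_s$ by an amount proportional to $s$, and the noise in $M_s$ is also of order $s$. Enlarging the window therefore does not help, and we combine scales instead. Given integers $\rho_i,b_i,s_i$, specified in Section III, start from

$$
\zeta_0(z)=\tanh\{M_{s_0}(z;V)/s_0\}.
$$

For $i=0,\dots,J$, write $\xi_u=\zeta_i(z+s_iu)$ for $u\in B(0,3b_i)$, and set

$$
I_i(z)=\frac1{b_i\sqrt{\log\rho_i}}\Big(\sum_u\xi_u+\sum_{8<|u-v|\le\rho_i}\frac{\xi_u\xi_v}{|u-v|}\Big),\qquad \zeta_{i+1}(z)=\tanh I_i(z). \tag{1}
$$

The second sum is over ordered pairs in $B(0,3b_i)$.

A site $z$ of the lattice $k+s_{J+1}\mathbb Z^2$ is an *alarm* if $I_J(z)>A^{1/4}$, where $A$ is a large constant. The field $V$ is *flagged at $k$* if some self-avoiding path of $\Lambda=\lceil\log n\rceil$ sites of this lattice, starting at $k$, contains at least $\Lambda/2$ alarms.

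**Algorithm 1** (input: the image and a tolerance $\Delta\in(0,1]$). For every $k$ with $B(k,r)\subset\mathbb I$:

1. Compute $\hat F_k$.
2. For every quadrant $O$, form $V_x=\mathbf 1\{(X_x,Y_x)\in O\}-\hat F_k(O)$, $x\in B(k,r)$.
3. *Certify* $k$ if none of these fields is flagged at $k$.

For a target level $\tau\in(0,1]$, take $\Delta=\tau/100$ and report

$$
\hat R=\{k:\ k\text{ is certified and }T(\hat F_k)>\tau/2\}.
$$

## III. Practical Considerations

### A. Choices of Parameters

The procedure uses three sufficiently large universal integers $K$, $A_0$ and $A$, chosen in this order in the proofs. Let $J$ be the least integer with $3^J\ge A_0\Delta^{-2}$. For $0\le i\le J$, put

$$
\rho_i=2^{A9^{J-i}},\quad b_i=\rho_i^{12},\quad s_0=b_0^4,\quad s_{i+1}=b_is_i,\quad r=(\Lambda+5)s_{J+1}.
$$

The numbers $\log b_i$ decrease geometrically, so $\log s_{J+1}\le CA9^J$ and

$$
r\le e^{C/\Delta^4}\log n. \tag{2}
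$$

No parameter depends on the regions or their distributions. We have not optimized the constants, and they are far too large for direct use.

### B. Computation

Certification uses only the ranks of each channel within the window. At most $(n+1)^2$ quadrants give different fields, and at most $4^\Lambda\le4n^2$ paths have to be examined for each. If $2r+1>N$, there is nothing to compute. The running time is therefore polynomial in $n$, uniformly in $\Delta$.

## IV. Theoretical Properties

We begin with the deterministic inequality. Call a function $f$ on a lattice square *anchored* if every pixel is joined to the boundary of the square by a path on which $f$ is constant. This property passes to subsquares.

**Proposition 1.** *There is a universal $K$ such that, for every $s\ge30$ and every anchored $f:B(z,4s)\to[-1,1]$,*

$$
M_s(z;f)\ \ge\ c\sum_x\psi(x)^2f_x^2-C .
$$

Thus a quadratic form with zero diagonal controls the diagonal, however many values $f$ takes. The reason is specific to the planar lattice: a spanning forest has one edge per pixel, which is exactly half of all edges. The multiscale step converts the inequality into a test about a single pixel.

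**Proposition 2.** *Let $V_x\in[-1,1]$, $x\in B(k,r)$, be independent with means $f_x$.*

*(a) If $|f_x|\le1/s_0$ for all $x$, then $V$ is flagged at $k$ with probability at most $n^{-20}$.*

*(b) If $f$ is anchored and $|f_k|\ge\Delta/2$, then $V$ is flagged at $k$ with probability at least $1-n^{-20}$.*

Part (b) places no restriction on the values of $f$ in the other regions. This is what allows the distributions to be unknown.

**Theorem 1.** *Let $\Delta\in(0,1]$, and let $r$ be as in Section III. For every image in $\mathcal M(2r)$, with probability at least $1-1/n$:*

1. *every certified pixel satisfies $\|\hat F_k-F_k\|\le\Delta$;*
2. *every pixel with $\operatorname{dep}(k)>r$ is certified.*

Theorem 1 also locates edges that have no regularity. The empirical distributions of adjacent windows differ by at most $1/(2r+1)\le\Delta$. Hence, wherever the distributions of two adjacent pixels differ by more than $3\Delta$, one of the two is uncertified. Conversely, every uncertified pixel lies within $r$ of a region boundary or the frame.

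**Theorem 2.** *Let $\tau\in(0,1]$ and $\Delta=\tau/100$, so that $r\le e^{C/\tau^4}\log n$. For every image in $\mathcal M(2r)$, with probability at least $1-1/n$,*

$$
\{k:T(F_k)\ge\tau,\ \operatorname{dep}(k)>r\}\ \subset\ \hat R\ \subset\ \{k:T(F_k)>0\}.
$$

The guarantee holds for all pixels at once, so it remains true inside any ROI chosen after inspecting the data.

We now turn to lower bounds. Let $G_\theta$ be the distribution with density $1+\theta(2x-1)(2y-1)$ on $(0,1)^2$, translated if necessary so that it lies above the thresholds. Then $T(G_\theta)=2\theta/9$. Let $\mathbb P_\tau$ denote the image with a single region and distribution $G_{9\tau/2}$. Every pixel of this image is colocalized, and depth is distance to the outside of the frame.

A possibly randomized map $\tilde R$ is *$\alpha$-valid on $\mathcal M(d)$* if, for every image in that class, the probability that $\tilde R$ contains a pixel with independent channels is at most $\alpha$.

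**Theorem 3.** *There are universal constants $\tau_0,c,C>0$ such that the following hold for $0<\tau\le\tau_0$, $d\in\{1,2,\dots,\infty\}$, and every $\tilde R$ that is $\alpha$-valid on $\mathcal M(d)$.*

*(a) For every pixel $k$,*

$$
\mathbb P_\tau(k\in\tilde R)\le\alpha+C\tau\sqrt{\log(1/\tau)}+C\tau^2\sqrt{\log(1+\min\{d,\operatorname{dep}(k)\})}.
$$

*(b) Let $1\le\varrho\le N/4$ be an integer with $\min\{d,\varrho\}\le\min\{e^{c/\tau^4}\log n,\ n^{1/4}\}$. Then*

$$
\mathbb P_\tau(\tilde R\text{ contains all pixels of depth at least }\varrho)\le\alpha+o(1),
$$

*where the $o(1)$ term depends only on $n$.*

In this range, both the diameter and the depth in Theorem 2 are therefore optimal up to the constant in the exponent. The proof uses only three distributions, so the bound holds even when they are known.

Finally, define $\mathcal M(d)$ and $\mathbb P_\tau$ on $\{1,\dots,N\}^3$ in the same way, using six nearest neighbors.

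**Theorem 4.** *In three dimensions, for $0<\tau\le\tau_0$, every $\tilde R$ that is $\alpha$-valid on $\mathcal M(\infty)$ satisfies $\mathbb P_\tau(k\in\tilde R)\le\alpha+C\tau$ for all $k$ and $N$.*

## V. Concluding Remarks

In a planar piecewise homogeneous image, connectivity and a lower bound on diameter are enough to justify conclusions about individual pixels. Theorem 1 applies to any index that is continuous in the Kolmogorov distance.

The lower bounds show the cost of this generality. For weak colocalization, a method with useful resolution must assume more, for example that regions have a minimum thickness. For three-dimensional stacks, a further assumption is needed at every scale.

Our results require independent pixels, so they do not cover dependence caused by optical blur. They also require connectivity through pixel edges. We do not know whether Theorem 1 survives if regions may be connected through corners.

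## Appendix A: Proof of Proposition 1

Give each interior pixel $x$ a parent: the next pixel on a shortest path to the boundary along which $f$ is constant. The edges from pixels to their parents are distinct and form a forest. Call them *forest edges*, and put

$$
\mathcal E_x=\sum_{\text{non-forest edges }\{y,y'\}\subset W_x}(f_y+f_{y'})^2 .
$$

**Step 1: a bound on one block.** We claim that for a universal $K_1$,

$$
K_1\mathcal E_x+6\mathsf B_x+\mathsf C_x\ge cf_x^2 . \tag{3}
$$

There are finitely many configurations of forest edges in a block. Fix one, and consider the vector space of functions that agree across its forest edges. By compactness of the unit sphere, it suffices to show that $6\mathsf B_x+\mathsf C_x>0$ for every nonzero function in this space with $\mathcal E_x=0$.

Such a function has constant absolute value, which we take to be 1. Two neighbors are equal exactly when they are joined by a forest edge. Consequently, no $2\times2$ square is constant, and every interior pixel of the block has an equal neighbor.

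Each term of $\mathsf B_x$ is then 0 or 4, and $\mathsf C_x\ge-20$. If some term is 4, we are done. Otherwise every $2\times2$ square has product $-1$. (These are the patterns of corner percolation [16].) In block coordinates there are then signs $u_i,v_j$ such that

$$
f(i,j)f(i+1,j)=u_i(-1)^j,\qquad f(i,j)f(i,j+1)=v_j(-1)^i .
$$

Call $i\in\{1,\dots,8\}$ a *repeat* of $u$ if $u_{i-1}=u_i$. If $i<i'$ are consecutive repeats, then $u_{i'}=u_i(-1)^{i'-i-1}$. So if $u$ has repeats of both parities, it has two of opposite parity with the same value $u_*$. The same holds for $v$, with a value $v_*$.

Suppose both sequences have repeats of both parities. From these pairs choose $i$ with $(-1)^i=-v_*$ and $j$ with $(-1)^j=-u_*$. Then $(i,j)$ differs from all four neighbors, which is impossible.

Hence one sequence, say $u$, has no repeat of some parity. Since $f(i-1,0)f(i+1,0)=u_{i-1}u_i$, one of the four alternating sums in $\mathsf C_x$ equals $\pm5$. Thus $\mathsf C_x\ge25-20>0$, which proves (3).

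**Step 2: summing over blocks.** Write $\phi=\psi^2$. For an edge $e$, let $\phi(e)$ be the value of $\phi$ at its lower or left endpoint. Let $\omega(x)$ be the oscillation of $\phi$ on $B(x,10)$, and put

$$
\Omega=\sum_x\omega(x)f_x^2,\qquad \mathcal E=\sum_{\text{non-forest }e=\{y,y'\}}\phi(e)(f_y+f_{y'})^2 .
$$

Use $f_yf_{y'}=\frac12(f_y+f_{y'})^2-\frac12f_y^2-\frac12f_{y'}^2$ on every edge. Each pixel $y$ loses $2f_y^2$ from its four edges and gains $2f_y^2$ from the edge to its parent. Therefore

$$
\sum_x\phi(x)\mathsf A_x\ge\tfrac12\mathcal E-C\Omega .
$$

An edge lies in at most 100 blocks, so $\sum_x\phi(x)\mathcal E_x\le100\mathcal E+C\Omega$. With $K\ge200K_1$ fixed, (3) gives

$$
M_s(z;f)\ge c\sum_x\phi(x)f_x^2-C\Omega .
$$

Finally, $\omega\le C(\psi/s+s^{-2})$, so $C\omega\le\frac c2\psi^2+C's^{-2}$. Since $\omega$ is supported on $O(s^2)$ pixels and $|f|\le1$, the proposition follows. ∎

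## Appendix B: Proofs of the Upper Bounds

We use a standard estimate from Stein's method [17].

**Lemma 1.** *Let $S$ be a sum of $m$ variables bounded by $\beta$, each a function of a set of independent pixels. Suppose each set meets at most $D$ of the sets, itself included. Put $a=\mathbb ES$, $\sigma^2=\operatorname{Var}S$ and $g(a,\sigma)=\mathbb E\tanh(a+\sigma Z)$, where $Z$ is standard normal. Then*

$$
|\mathbb E\tanh S-g(a,\sigma)|\le CmD^2\beta^3 .
$$

*Moreover, $g$ has the sign of $a$, $|g|\le|a|$, and $g\ge c\min\{1,a/(1+\sigma)\}$ for $a\ge0$.*

*Proof.* Write $\bar S=S-a=\sum_j\bar S_j$ with centered terms, and let $h$ be smooth. Removing the terms that share pixels with term $j$ and expanding gives

$$
\mathbb E\bar S_jh(\bar S)=\sum_{l\sim j}\mathbb E\bar S_j\bar S_lh'(\bar S)+O(D^2\beta^3\|h''\|_\infty).
$$

Removing the neighbors of both $j$ and $l$ factorizes each expectation on the right, with error $O(D\beta^3\|h''\|_\infty)$. Hence

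$$
|\mathbb E\bar Sh(\bar S)-\sigma^2\mathbb Eh'(\bar S)|\le CmD^2\beta^3\|h''\|_\infty .
$$

For $h(v)=t^{-1/2}\mathbb E\tanh'(a+\sqrt t\,v+\sqrt{1-t}\,\sigma Z)$, the expression inside the absolute value is twice the $t$-derivative of $\mathbb E\tanh(a+\sqrt t\bar S+\sqrt{1-t}\sigma Z)$. Integrating over $t\in(0,1)$ proves the first claim.

The function $g$ is odd in $a$, with derivative in $(0,1]$. For $0\le a\le1+\sigma$, the derivative is at least $c\,\mathbb P(|a+\sigma Z|\le3)\ge c/(1+\sigma)$. ∎

### Proof of Proposition 2

Every sum to which we apply Lemma 1 will satisfy $\sigma^2\le C(1+|a|)$, with $C$ independent of $A_0$ and $A$. We can therefore fix a universal $\mu\in(0,1/2]$ such that $g(a,\sigma)\ge2\mu\min\{1,a\}$ for these sums whenever $a\ge0$.

In case (b), let $\Gamma$ be a path from $k$ to the boundary of $B(k,r)$ on which $f$ is constant. Put $\mu_i=\mu3^{i-J}$. By induction, $\zeta_i(z)$ depends only on the pixels in $B(z,4s_i)$. We show the following for $0\le i\le J$, whenever that square lies in $B(k,r-1)$:

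- In case (a), $|\mathbb E\zeta_i(z)|\le b_i^{-3}$.
- In case (b), $\mathbb E\zeta_i(z)\ge-b_i^{-3}$. If also $z$ is within $s_i$ of $\Gamma$, then $\mathbb E\zeta_i(z)\ge\mu_i$.

**The first scale.** The sum $M_{s_0}(z;V)/s_0$ has bounded variance, and the error in Lemma 1 is $O(1/s_0)$. In case (a), its mean is $O(1/s_0)$. In case (b), its mean is at least $-C/s_0$ by Proposition 1.

If $z$ is within $s_0$ of $\Gamma$, then $B(z,2s_0)$ contains at least $s_0$ pixels of $\Gamma$, and $\psi\ge1/3$ there. The mean is then at least $c\Delta^2-C/s_0$. Since $\mu_0\le\Delta^2/A_0$ and $s_0=b_0^4$, the claims hold for $i=0$ once $A_0$, and then $A$, are large.

**The induction step.** In (1), drop the index $i$ from $I_i,b_i,\rho_i$, and write $m_u=\mathbb E\xi_u$. Variables whose indices are more than 8 apart use disjoint pixels. For large $A$, we obtain $|\mathbb EI|\le1/b$ in case (a), and in both cases

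$$
\mathbb EI\ge\frac1{b\sqrt{\log\rho}}\Big(\sum_um_u^++\sum_{8<|u-v|\le\rho}\frac{m_u^+m_v^+}{|u-v|}\Big)-\frac1b . \tag{4}
$$

Suppose $z$ is within $s_{i+1}$ of $\Gamma$. Rounding $\Gamma$ to the lattice $z+s_i\mathbb Z^2$ gives a walk from $B(0,b)$ to the outside of $B(0,3b)$. Every site it visits in $B(0,3b)$ has $m_u\ge\mu_i$. At least $b$ such sites lie in $B(0,2b)$, and each of them has another such site at every distance $1,\dots,\rho$. Thus

$$
\mathbb EI\ge\tfrac12\mu_i^2\sqrt{\log\rho}-\frac1b=\tfrac12\mu_i\,\mu\sqrt{A\log2}-\frac1b . \tag{5}
$$

To bound the variance, expand the bracket in (1) in $\bar\xi_u=\xi_u-m_u$. Each product $\bar\xi_u\bar\xi_v$ is correlated with only boundedly many others. The quadratic part therefore has variance at most $C\sum|u-v|^{-2}\le Cb^2\log\rho$.

The kernel has row sums at most $8\rho$, so the linear part has variance at most $Cb^2+C\rho^2\sum m_u^2$. Now $\sum m_u^2\le1+\sum m_u^+$, which is controlled by (4). Hence

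$$
\operatorname{Var}I\le C(1+|\mathbb EI|). \tag{6}
$$

Lemma 1 applies with $O(b^2\rho^2)$ terms, $D=O(\rho^2)$ and $\beta=1/b$. Its error is $O(\rho^6/b)=O(b^{-1/2})$.

For $i<J$ we have $b_i^{-1/3}=b_{i+1}^{-3}$, which gives the two error bounds at scale $i+1$. For large $A$, (5) gives $2\mu\min\{1,\mathbb EI\}\ge6\mu_i$, and also $b_i^{-1/3}\le\mu_i$. So $\mathbb E\zeta_{i+1}(z)\ge3\mu_i=\mu_{i+1}$ near $\Gamma$. This completes the induction.

**The last scale.** Apply (5), (6) and Chebyshev's inequality with $i=J$, and put $\varepsilon=C/\sqrt A$. In case (a), a site is an alarm with probability at most $\varepsilon$. In case (b), a site within $s_{J+1}$ of $\Gamma$ fails to be an alarm with probability at most $\varepsilon$.

Among any $\Lambda/2$ sites, at least $\Lambda/162$ have lattice coordinates congruent modulo 9, and these are independent. In case (a), a union bound over paths and their subsets bounds the probability of a flag by $8^\Lambda\varepsilon^{\Lambda/162}$. In case (b), round $\Gamma$ to the lattice, erase loops and keep the first $\Lambda$ sites. The same bound applies to the probability that this path has too few alarms. For large $A$, the bound is at most $n^{-20}$. ∎

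### Proof of Theorem 1

We may assume $2r+1\le N$, since otherwise both claims are empty.

We first reduce to a deterministic family of quadrants. The sum of the distributions of the $X_k$ has mass $n$. Choose at most $n^4$ points so that each open interval they determine has mass at most $n^{-3}$. Do the same for $Y$. With probability at least $1-n^{-2}$, none of these intervals contains two observations.

Let $\mathcal O$ consist of the products of left half-lines, open or closed, that end at these points or at $\pm\infty$. It has $O(n^8)$ members. On the event just described, each quadrant $O$ contains the same observations as some $O'\in\mathcal O$ with $|F_k(O)-F_k(O')|\le2n^{-3}\le\Delta/2$ for all $k$.

Apply Proposition 2 to $V_x=\mathbf 1\{(X_x,Y_x)\in O'\}-p$, for every window, every $O'\in\mathcal O$, and every $p\in[0,1]$ that is a multiple of $(2r+1)^{-2}$. There are $O(n^{10})$ such fields. Their means are anchored, because no region fits inside $B(k,r-1)$. Except with probability $O(n^{-10})$, each field satisfying (b) is flagged and no field satisfying (a) is flagged.

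If $\|\hat F_k-F_k\|>\Delta$, one of the fields in Algorithm 1 coincides with a field satisfying (b). So $k$ is not certified.

If $\operatorname{dep}(k)>r$, the window is homogeneous. By Hoeffding's inequality, $|\hat F_k(O')-F_k(O')|>1/s_0$ has probability at most $2e^{-8r^2/s_0^2}\le n^{-20}$. Outside the union of these events, every field examined at such a pixel satisfies (a), so the pixel is certified. The total failure probability is at most $1/n$. ∎

### Proof of Theorem 2

With one argument fixed, the kernel defining $T$ is a signed sum of indicators of at most four rectangles. The masses that $F$ and $G$ give to a rectangle differ by at most $4\|F-G\|$. Changing one argument at a time gives $|T(F)-T(G)|\le32\|F-G\|$.

On the event of Theorem 1, every certified pixel therefore satisfies $|T(\hat F_k)-T(F_k)|\le0.32\tau$. Both inclusions follow. ∎

## Appendix C: Proofs of the Lower Bounds

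Put $\theta=9\tau/2$. For a field $f$ with values in $\{-1,0,1\}$, give pixel $x$ the distribution $G_{\theta(1+f_x)}$. Pixels with $f_x=-1$ have independent channels.

Let $f$ be random, let $f'$ be an independent copy, and let $\mathbb Q$ be the resulting mixture. Direct integration gives

$$
1+\chi^2(\mathbb Q\,\|\,\mathbb P_\tau)=\mathbb E\prod_x(1+\lambda f_xf'_x)\le\mathbb Ee^{\lambda\langle f,f'\rangle}, \tag{7}
$$

where $\lambda=\chi^2(G_0\|G_\theta)\le C\tau^2$. For a finitely supported field we may compute (7) on all of $\mathbb Z^2$, because discarding pixels only decreases the divergence. The total variation distance is at most $\sqrt{\chi^2}$.

Theorem 3 is proved by making the second example of the Introduction precise. For self-avoiding lattice paths $\gamma,\gamma'$, let $\nu(\gamma,\gamma')$ be the number of pairs $u\in\gamma$, $u'\in\gamma'$ with $|u-u'|\le4$. The route of the filament is supplied by the following lemma, proved in Appendix D.

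**Lemma 2.** *For integers $L\ge2$ and $m\ge1$, there is a random self-avoiding path from $0$ to $(mL,0)$, contained in $B(0,mL+1)$, such that two independent copies satisfy*

$$
\mathbb Ee^{\beta\nu(\gamma,\gamma')}\le e^{Cm\beta\log L}\qquad\text{whenever }0\le\beta\log L\le c .
$$

### The filament and its sheath

Fix a self-avoiding path $\gamma=(u_0=0,u_1,\dots)$, and let $w=\lceil\tau^{-2}\rceil$, which is large. Put $P_0=0$. For $i\ge1$, put $P_i=w(u_i+\eta_i)$, where the $\eta_i$ are independent, with a fixed smooth density supported in the disc of radius $1/10$.

Let $\Pi$ be the polygonal line through these points. Consecutive segments meet at an angle of at least $60^\circ$, and all other pairs are at least $0.8w$ apart. Using Euclidean distance, set $f_x=g(\operatorname{dist}(x,\Pi))$, where

$$
g(t)=-\mathbf 1\{|t|\le4\}+\mathbf 1\{4<|t|\le8\},\qquad \int g=0 .
$$

We modify $f$ near the vertices so that its three level sets are connected. The sets $\Pi$, $\{\operatorname{dist}(\cdot,\Pi)=6\}$ and $\{\operatorname{dist}(\cdot,\Pi)\ge10\}$ are connected. The pixels whose closed unit squares meet them form three connected sets, on which $f$ equals $-1$, $1$ and $0$ respectively.

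Call a pixel *attached* if a path of at most ten steps, with $f$ constant, joins it to one of these sets. Every pixel farther than a constant from the vertices is attached: move along the coordinate direction closest to the normal of the nearby segment. Relabel the remaining pixels one at a time, by a fixed rule, with the value of a neighbor that is already attached.

The three level sets are now connected, and $f_0=-1$. The modification near a vertex depends only on the segments that meet there.

**Lemma 3.** *If $f,f'$ are built independently from fixed paths $\gamma,\gamma'$, then*

$$
\mathbb Ee^{\lambda\langle f,f'\rangle}\le\exp\{C\tau^2\log(1/\tau)+C\tau^4\nu(\gamma,\gamma')\}.
$$

*Proof.* Let $f^{(i)}_x$ be $g$ of the distance from $x$ to the line $P_{i-1}P_i$ if $x$ projects into that segment, and zero otherwise. Then $f=\sum_ih_i$ with $h_i=f^{(i)}+e^{(i)}$. Here $e^{(i)}$ is bounded and supported within a constant distance of $P_i$, or of $P_0$ and $P_1$ when $i=1$.

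The field $h_i$ depends only on $\eta_{i-1},\eta_i,\eta_{i+1}$. It is bounded, and is supported on $O(w)$ pixels within $2w$ of $wu_i$. We claim that for $i\ge2$,

$$
\sum_x(\mathbb Eh_{i,x})^2\le Cw^{-2},\qquad \sum_{x,y}(\mathbb Eh_{i,x}h_{i,y})^2\le C. \tag{8}
$$

Fix $x,y$ within $2w$ of $wu_i$, and take $x$ as the origin. Write the endpoints of the segment as $p\mathbf n_\varphi+t\mathbf t_\varphi$ and $p\mathbf n_\varphi+t'\mathbf t_\varphi$, where $t<t'$ and $(\mathbf t_\varphi,\mathbf n_\varphi)$ is the orthonormal frame at angle $\varphi$. The Jacobian is $t'-t$. Integrating over those $t,t'$ for which both points project into the segment gives

$$
\mathbb Ef^{(i)}_xf^{(i)}_y=\iint g(p)\,g\big((y-x)\cdot\mathbf n_\varphi-p\big)\,\Psi(p,\varphi)\,dp\,d\varphi .
$$

The endpoint densities are $O(w^{-2})$, with gradients $O(w^{-3})$. Hence $\Psi\le C/w$, and $\Psi$ is Lipschitz with constant $C/w^2$ in $p$ and $C/w$ in $\varphi$. The same formula with one factor $g$, together with $\int g=0$, gives $|\mathbb Ef^{(i)}_x|\le Cw^{-2}$.

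Let $\ell$ be the Euclidean distance between $x$ and $y$. If $\ell\ge32$, the integrand vanishes outside two $\varphi$-intervals of length $O(1/\ell)$. On each of them, for $|p|\le8$, $\Psi$ is constant up to $O(1/(w\ell))$. The substitution $v=(y-x)\cdot\mathbf n_\varphi$ has $|d\varphi/dv|=\ell^{-1}(1+O(\ell^{-2}))$. The leading term vanishes because $\iint g(p)g(v-p)\,dp\,dv=0$. For $\ell<32$ we use $\Psi\le C/w$. In both cases,

$$
|\mathbb Ef^{(i)}_xf^{(i)}_y|\le\frac C{w(1+\ell)^2}.
$$

Summing proves (8) for $f^{(i)}$. It also holds for $e^{(i)}$, since $|\mathbb Ee^{(i)}_x|\le Cw^{-2}$ and $\|e^{(i)}\|_2\le C$. It then holds for $h_i$, because

$$
h_ih_i^\top\preceq2f^{(i)}f^{(i)\top}+2e^{(i)}e^{(i)\top}
$$

and the Frobenius norm is monotone on positive semidefinite matrices.

Put $S_{ij}=\langle h_i,h_j'\rangle$. It vanishes unless $|u_i-u'_j|\le4$, and always $\lambda|S_{ij}|\le C\lambda w\le C$.

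For $i,j\ge2$, (8) and the Cauchy–Schwarz inequality give $|\mathbb ES_{ij}|\le Cw^{-2}$ and $\mathbb ES_{ij}^2\le C$. For any fixed constant $q$, a second-order expansion then yields $\mathbb Ee^{q\lambda S_{ij}}\le1+C\tau^4$.

Only boundedly many pairs have $i=1$ or $j=1$. For these, each field is nonzero at a pixel $x\in B(0,Cw)$ with probability at most $C/(1+|x|)$. So $\mathbb E|S_{ij}|\le C\log w$ and $\mathbb Ee^{q\lambda S_{ij}}\le1+C\tau^2\log w$.

The $S_{ij}$ can be split into a bounded number $q$ of classes, each consisting of independent variables. Hölder's inequality over the classes completes the proof. ∎

### Proof of Theorem 3

Fix $k$ and put $\ell=\min\{d,\operatorname{dep}(k)\}$. Take the path of Lemma 2 with $mL\ge\ell+1$. Build $f$ from it, starting at $k$ and pointing toward the nearest side of the frame.

The resulting image belongs to $\mathcal M(d)$. Indeed, if a level set of $f$ leaves $\mathbb I$, all its components in $\mathbb I$ touch the border. This applies to $\{f=0\}$, and to the other two level sets when $\ell=\operatorname{dep}(k)$. Otherwise those two sets have diameter at least $d$. Pixel $k$ always has independent channels.

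By (7) and Lemmas 2 and 3, the mixture satisfies

$$
1+\chi^2\le\exp\{C\tau^2\log(1/\tau)+Cm\tau^4\log L\}, \tag{9}
$$

provided $\tau^4\log L$ is below a small constant.

For (a), take $m=1$ and $L=\ell+1$, and use $\mathbb P_\tau(k\in\tilde R)\le\alpha+\sqrt{\chi^2}$. If $\tau^4\log L$ is not small, the claimed bound exceeds one once $C$ is large.

For (b), the case $\tau<1/\log n$ follows from (a) applied to a pixel of depth $\varrho$. Otherwise, put

$$
\ell=\min\{d,\varrho\},\qquad L=\min\{\lceil e^{c/\tau^4}\rceil,\ \ell+1\},\qquad m=\lceil(\ell+1)/L\rceil\le\log n+2 .
$$

If $c$ and $\tau_0$ are small, the right side of (9) is at most $Cn^{1/10}$.

The field is supported within $Cw\ell\le Cn^{1/4}\log^2n$ of its starting pixel. For large $n$, we can therefore choose at least $n^{1/5}$ starting pixels of depth $\varrho$ along one side, with disjoint supports. Pick one uniformly at random. Different choices contribute exactly 1 to (7), so the new mixture has $\chi^2\le Cn^{-1/10}$.

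Under this mixture, $\tilde R$ contains all the starting pixels with probability at most $\alpha$. Under $\mathbb P_\tau$, that probability is therefore at most $\alpha+o(1)$. ∎

### Proof of Theorem 4

There is a random path in $\mathbb Z^3$, with steps in $\{e_1,e_2,e_3\}$, such that the number of vertices shared by two independent copies has an exponential tail [10, Lemma 3.1 and the proof of Theorem 1.3]. Start it at $k$, and let $f=-1$ on the path and $f=0$ elsewhere.

The path reaches the border. For a pixel $x$ off the path, the rays from $x$ in directions $e_1$ and $e_2$ cannot both meet the path, since its vertices are totally ordered coordinatewise. Hence the image lies in $\mathcal M(\infty)$. For small $\tau$, (7) gives $\chi^2\le C\tau^2$. ∎

## Appendix D: Proof of Lemma 2

We construct a curve whose direction performs a slow random walk across scales. In this appendix the plane is $\mathbb C$, and $|z|$ denotes the modulus of $z$.

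**Step 1: construction.** Let $G=\lceil\log_2L\rceil$, $\epsilon=10^{-3}$ and $\delta=\epsilon/\sqrt G$. For $i\in\mathbb Z$, put

$$
\ell_i=2^{-|i|},\qquad a_i=\min\{\delta(1+|i|),\epsilon\},\qquad t_i=\begin{cases}\ell_i/2,&i\le0,\\1-\ell_i/2,&i\ge0.\end{cases}
$$

Let the $z_i$ be independent and uniform on $[t_i-\epsilon\ell_i,t_i+\epsilon\ell_i]\times[-a_i\ell_i,a_i\ell_i]$. Put $D_i=z_{i+1}-z_i$ and $\phi_i(z)=z_i+D_iz$. Then

$$
\ell_i/5\le\operatorname{Re}D_i\le0.51\ell_i,\qquad|\operatorname{Im}D_i|\le3a_i\ell_i,\qquad|D_i|\le\min\{\ell_i,1/2\}.
$$

In particular, $|D_i|\le\hat D_i:=(1+113a_i^2)\operatorname{Re}D_i$. Since $\sum_i\operatorname{Re}D_i=1$,

$$
\sum_i\hat D_i\le1+C\delta^2,\qquad(1+C\delta^2)^G\le C. \tag{10}
$$

Let $\mathcal C_0=[0,1]$. Let $\mathcal C_{g+1}$ be the concatenation of the curves $\phi_i(\mathcal C_g^{(i)})$, together with the endpoints 0 and 1, where the $\mathcal C_g^{(i)}$ are independent copies of $\mathcal C_g$. By (10), $\mathcal C_g$ has bounded length for $g\le G$.

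**Step 2: geometry.** Put

$$
U_i=[t_i-3\epsilon\ell_i,\ t_{i+1}+3\epsilon\ell_i]\times[-5a_i\ell_i,5a_i\ell_i],\qquad U=\bigcup_iU_i .
$$

For $z\in U_i$, we have $|\operatorname{Im}z|\le5\delta$ and $\min\{\operatorname{Re}z,1-\operatorname{Re}z\}\ge\ell_i/5$. It follows that $\phi_i(U)\subset U_i$. For instance, the imaginary part of a point in $\phi_i(U)$ is at most $2a_i\ell_i+0.51\ell_i\cdot5\delta$ in absolute value. So every $\mathcal C_g$ lies in $U\cup\{0,1\}$.

On $U$ we also have $|\operatorname{Im}z|\le25\epsilon\min\{\operatorname{Re}z,1-\operatorname{Re}z\}$. Taking real parts therefore gives, for $i<j$ and $z,z'\in U\cup\{0,1\}$,

$$
|\phi_i(z)-\phi_j(z')|\ge\tfrac16\,d_{ij}(z,z'),\qquad d_{ij}=\ell_i(1-\operatorname{Re}z)+\sum_{i<l<j}\ell_l+\ell_j\operatorname{Re}z'. \tag{11}
$$

Summing the lengths of the pieces shows that the arc of $\mathcal C_g$ from 0 to $z$ has length at most $C\operatorname{Re}z$. Likewise, the arc from $z$ to 1 has length at most $C(1-\operatorname{Re}z)$. By (11), two points in different pieces are thus joined by an arc of length at most $C$ times their distance. For two points in the same piece, rescale and repeat. Consequently, $\mathcal C_G$ has length at most $Ct$ in every disc of radius $t$.

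**Step 3: reduction.** Join $m$ independent copies of $L\mathcal C_G$ end to end along the real axis. The resulting curve $\mathcal C$ still has length at most $Ct$ in every disc of radius $t$. The sites whose closed unit squares meet $\mathcal C$ form a connected set. Let $\gamma$ be a self-avoiding path in this set from 0 to $mL$, chosen by a fixed rule.

Condition on an independent copy $\mathcal C'$. Let $E$ and $E^+$ be its neighborhoods of radius 10 and 12. Then

$$
\operatorname{area}(E^+\cap\text{any disc of radius }t)\le Ct, \tag{12}
$$

and $\nu(\gamma,\gamma')\le C\operatorname{length}(\mathcal C\cap E)$.

For a similarity $\sigma(z)=\sigma(0)+Dz$ with $|D|\le2^g$ and $g\le G$, define

$$
\Phi_g(\sigma)=\mathbb E\exp\{\beta\operatorname{length}(\sigma(\mathcal C_g)\cap E)\}-1 .
$$

Since the $m$ copies are independent, it suffices to prove that $\Phi_G\le C\beta G$ when $\beta G\le c$. We compare $\Phi_g$ with

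$$
H(\sigma)=|D|\int\kappa(z)\mathbf 1_{E^+}(\sigma z)\,dz,\qquad\kappa=\sum_i\frac{\mathbf 1_{U_i}}{a_i\ell_i}.
$$

Write $H_i(\sigma)$ for the contribution of the $i$th term of $\kappa$. The mass of $\kappa$ lies between 1 and $C$, and its projection on the real axis has bounded density.

By (12), $H_i\le C\min\{1/a_i,|D|\ell_i\}$. Use the first bound for $|i|\le G$ and the second for the remaining terms. This gives

$$
H\le CG. \tag{13}
$$

Also $\Phi_0\le2\beta H$. Indeed, if a segment $\sigma([0,1])$ of length at most 1 meets $E$, then $\sigma(U)\subset E^+$.

**Step 4: one-point and two-point bounds.** For an address $\mathbf i=(i_1,\dots,i_p)$, let $\sigma_{\mathbf i}=\sigma\phi_{i_1}\cdots\phi_{i_p}$, with independent maps at different levels, and let $D_{\mathbf i}$ be its multiplier. We claim that for $1\le p\le G$ and distinct $z,z'\in U$,

$$
\sum_{\mathbf i\in\mathbb Z^p}\mathbb EH(\sigma_{\mathbf i})\le CH(\sigma), \tag{14}
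$$

$$
\sum_{\mathbf i\in\mathbb Z^p}\mathbb E\big[|D_{\mathbf i}|^2\mathbf 1_{E^+}(\sigma_{\mathbf i}z)\mathbf 1_{E^+}(\sigma_{\mathbf i}z')\big]\le\frac{CH(\sigma)}{\delta\sqrt p\,|z-z'|}. \tag{15}
$$

Write $i=i_1$, $R=D_{i_2}\cdots D_{i_p}$ and $\hat R=\hat D_{i_2}\cdots\hat D_{i_p}$. Condition on levels $2,\dots,p$, and put $x=\phi_i\phi_{i_2}\cdots\phi_{i_p}(z)$. The linear map $(z_i,z_{i+1})\mapsto(x,D_i)$ has determinant 1. So $(x,D_i)$ has density at most $C(a_i\ell_i^2)^{-2}$, supported on $U_i\times O_i$, where

$$
O_i=[\ell_i/5,\ell_i]\times[-3a_i\ell_i,3a_i\ell_i].
$$

It follows that $\mathbb E[|D_{\mathbf i}|\mathbf 1_{E^+}(\sigma_{\mathbf i}z)]\le CH_i(\sigma)\,\mathbb E\hat R$. Integrating against $\kappa$ and using (10) proves (14).

For (15), note that $\sigma_{\mathbf i}z'=\sigma x+D_iDR(z'-z)$. As $D_i$ ranges over $O_i$, this point stays in a sector $\Sigma_x$. The sector has apex $\sigma x$, radius $2\ell_i|D|\hat R|z-z'|$, half-angle $15a_i$ and direction $\arg\{DR(z'-z)\}$. Changing variables, the term in (15) is at most

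$$
\frac C{a_i\ell_i^2}\int_{U_i}\mathbf 1_{E^+}(\sigma x)\,\frac{\mathbb E\operatorname{area}(E^+\cap\Sigma_x)}{a_i|z-z'|^2}\,dx . \tag{16}
$$

Now condition only on the real parts of $D_{i_2},\dots,D_{i_p}$, which fixes $\hat R$. Then $\arg R$ is a sum of $p-1$ independent angles. The angle $\arg D_j$ has density at least $c/a_j$ on $[-ca_j,ca_j]$, and $a_j\ge\delta$. Its Fourier coefficient at an integer $l$ with $|l|\le1/\delta$ therefore has modulus at most $e^{-cl^2\delta^2}$.

By comparison with the Fejér kernel, $\arg R$ lies in a given arc of length $\delta$ with probability at most

$$
C\delta\sum_{|l|\le1/\delta}e^{-c(p-1)l^2\delta^2}\le\frac C{\sqrt p}.
$$

A given point thus lies in $\Sigma_x$ with probability at most $Ca_i/(\delta\sqrt p)$. By (12), expression (16) is at most $CH_i(\sigma)\mathbb E\hat R/(\delta\sqrt p|z-z'|)$. Summing with (10) proves (15).

**Step 5: the recursion.** Given the first-level maps, the pieces are independent. Writing $\Phi^{(i)}=\Phi_{g-1}(\sigma\phi_i)$ and expanding $\prod_i(1+\Phi^{(i)})$ gives

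$$
\Phi_g(\sigma)=\sum_i\mathbb E\Phi^{(i)}+\mathcal R_g(\sigma),\qquad\mathcal R_g(\sigma)=\mathbb E\sum_{i<j}\Phi^{(i)}\Phi^{(j)}\prod_{i<l<j}(1+\Phi^{(l)}).
$$

Iterating the linear term yields

$$
\Phi_g(\sigma)=\sum_{\mathbf i\in\mathbb Z^g}\mathbb E\Phi_0(\sigma_{\mathbf i})+\mathcal R_g(\sigma)+\sum_{p=1}^{g-1}\sum_{\mathbf i\in\mathbb Z^p}\mathbb E\mathcal R_{g-p}(\sigma_{\mathbf i}). \tag{17}
$$

We prove by induction that $\Phi_g\le K_2\beta H$ for a universal $K_2\ge2$. Assume this for all smaller $g$. By (13), those functions are bounded by $\eta=CK_2\beta G$, and we may assume $\eta\le1/4$.

The first term of (17) is at most $C\beta H(\sigma)$, by (14).

For the second term, write

$$
\mathcal R_g=\sum_i\mathbb E\,\Phi^{(i)}\Big\{\prod_{l>i}(1+\Phi^{(l)})-1\Big\}.
$$

The variable $\Phi^{(i)}$ is independent of $(\Phi^{(l)})_{l\ge i+2}$, and $\Phi^{(i+1)}\le\eta$. By (14), $\sum_l\mathbb E\Phi^{(l)}\le CK_2\beta H\le C\eta$. The Cauchy–Schwarz inequality, applied to the even and odd indices, gives $\mathbb E\prod_{l\ge i+2}(1+\Phi^{(l)})\le1+C\eta$. Hence $\mathcal R_g\le CG(K_2\beta)^2H$.

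For the third term, apply (15) to the points $\phi_i(z)$ and $\phi_j(z')$, and use (11). The contribution of level $p$ is at most

$$
\frac{C(K_2\beta)^2H(\sigma)}{\delta\sqrt p}\sum_{i<j}(1+\eta)^{j-i}\,\ell_i\ell_j\iint\frac{\kappa(z)\kappa(z')}{d_{ij}(z,z')}\,dz\,dz' .
$$

The product of $\ell_i\ell_j$ and the double integral is at most $C\min\{\ell_i,\ell_j\}$. For $j\ge i+2$, this holds because $d_{ij}\ge\frac12\max\{\ell_i,\ell_j\}$. For $j=i+1$, it holds because the projection of $\kappa$ is bounded and $\int_0^1\!\int_0^1(u+v)^{-1}du\,dv<\infty$.

Since $\min\{\ell_i,\ell_j\}\le2^{-(|i|+|j|)/2}$ and $1+\eta\le5/4<\sqrt2$, the sum over $i<j$ is bounded. Also $\sum_{p\le G}1/(\delta\sqrt p)\le CG$. Altogether,

$$
\Phi_g\le C\beta H+CG(K_2\beta)^2H .
$$

Choose $K_2$ at least twice the first constant, and then take $\beta G$ small. This closes the induction, and (13) gives $\Phi_G\le C\beta G$. ∎
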